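# Price of Fairness in Bandits with Harmful Arms: A Second Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

The $p$-mean regret judges a bandit algorithm by a power mean of its per-round expected rewards. For $q=-p>0$, Sarkar, Dutta and Ray Chowdhury showed that the minimax rate is $\sqrt{k^{\max(1,q)}/T}$ up to logarithmic factors, provided that no arm has a negative mean. We ask what fairness costs when individual arms may be harmful and only their average is known to be non-negative.

We determine the minimax regret up to factors depending only on $q$, and find a second phase transition at $q=2$. For $q<2$, harmful arms cost nothing after the first round. For $q>2$, the rate rises to $k/T^{1/q}$ for Gaussian or bounded rewards, and to $k\sqrt{\log T}/T^{1/q}$ for sub-Gaussian rewards. Our bounds interpolate between the two assumptions, and one algorithm attains all of them without knowing $q$.

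For Gaussian or bounded rewards, this algorithm treats every round at least as well as uniform randomization does, on every instance, and has optimal average regret. For sub-Gaussian rewards, we prove that only algorithms whose every pull is uniformly distributed can give this guarantee.

## 1 Introduction

A learner faces $k$ arms with unknown reward distributions $\nu=(\nu_1,\dots,\nu_k)$ and means $\mu_1,\dots,\mu_k$. In each round $t\in[T]$ it pulls an arm $I_t$ and observes an independent reward from $\nu_{I_t}$. We think of each round as one participant in a trial, whose ex-ante reward is $m_t:=\mathbb E[\mu_{I_t}]$. Write
$$\mu_\star:=\max_i\mu_i,\qquad \bar\mu:=\frac1k\sum_i\mu_i,\qquad \Delta:=\mu_\star-\bar\mu,\qquad g_t:=m_t-\bar\mu .$$
The *gain* $g_t$ is the advantage of participant $t$ over a uniformly randomized trial.

For $q>0$ and an integer $t_0\ge0$, the $(-q)$-mean regret is
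$$R:=\mu_\star-\Big(\frac1{T-t_0}\sum_{t=t_0+1}^T m_t^{-q}\Big)^{-1/q}.$$
Rounds $t>t_0$ are called *counted*. The power mean is taken to be zero if a counted round has $m_t\le0$. The usual objective has $t_0=0$.

Earlier work assumes $\mu_i\ge0$ for every arm. However, a trial is often run because some treatments may be harmful. We use a weaker assumption.

**Assumption 1.1 (Non-Negative Average).** $\bar\mu\ge\alpha\mu_\star$, for a margin $\alpha\in[0,1/k]$.

Non-negative means imply this with $\alpha=1/k$. At $\alpha=0$ it says only that the randomized trial does no harm on average. Nothing weaker protects the first participant, since every algorithm has $m_1\le\bar\mu$ under some relabeling of the arms. For the same reason, the case $\alpha=0$ is of interest only when $t_0\ge1$.

All means lie in $[-1,1]$. We consider three reward classes: $1$-sub-Gaussian ($\mathsf{SG}$), Gaussian with unit variance ($\mathsf G$), and supported on $[-1,1]$ ($\mathsf B$). For each class, $\mathfrak R$ denotes the minimax value of $R$ under Assumption 1.1.

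### 1.1 Prior Work and Gaps

Nash regret was introduced in [BKMS23] and extended to power means in [KJBT25, SPR25]. The closest work is [SDR26]. For non-negative means, it proves the lower bound $\Omega_q(\sqrt{k^{\max(1,q)}/T})$, and its algorithm UCB-HARE matches this up to logarithmic factors. That algorithm samples a few random arms heavily, so that with small probability it finds a good arm early. Its analysis bounds the reward in every other case by zero.

This step fails when arms may be harmful. The early gain is of order $\Delta/k$ or less, and a slight bias toward harmful arms can cancel it. Waiting for statistical evidence does not help, because $m_t$ stays at $\bar\mu$ during the wait. This suggests the following question.

> *Does the price $k^{q/2}$ depend on every arm being harmless? What is the price when only the average is?*

### 1.2 Our Contributions

Fix $q>0$ and assume
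$$k\ge2,\qquad T\ge k^{1+\max(1,q)},\qquad t_0\le T/k^q. \tag{1}$$
Let $M:=1$ for $\mathsf G$ and $\mathsf B$, and $M:=1+\sqrt{6\log T}$ for $\mathsf{SG}$. Put $\tau:=\max\{1,\,t_0,\,T\alpha^q\}$, which lies in $[1,T/k^q]$. Define
$$\varepsilon:=\begin{cases}
\sqrt{k/T}, & q<1,\\
\sqrt{k\log k/T}, & q=1,\\
\sqrt{k^q/T}, & 1<q<2,\\
k\sqrt{\Lambda/T},\quad \Lambda:=\log\frac{eT}{k^2\tau}, & q=2,\\
k\,(\tau/T)^{1/q}\,\big(\tau^{-1/2}+M/\tau\big), & q>2.
\end{cases}$$
The first round adds $\varepsilon_1:=\mathbb 1\{t_0=0\}\min\{1,\,1/(T\alpha^q)\}$.

**1. The Price of Harmful Arms.**

**Theorem 1.2 (Minimax lower bound).** Under (1), $\mathfrak R\ge c_q(\varepsilon+\varepsilon_1)$ in each of the three classes.

**2. A Matching Algorithm.** Our algorithm ASK (Anchored Screening and Knockout) is given $k$, $T$ and $M$. It is not given $q$, $\alpha$ or $t_0$.

**Theorem 1.3 (Upper bound).** Under (1) and Assumption 1.1, ASK has $R\le C_q(\varepsilon+\varepsilon_1)$ in each of the three classes.

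Table 1 shows three special cases. For $q>2$ and $\alpha=0$, the exponent of $T$ changes, and sub-Gaussian rewards become strictly harder than Gaussian ones. Apart from the first round, a margin $\alpha$ is worth exactly as much as leaving $T\alpha^q$ rounds uncounted.

| Regime | $\alpha=1/k$, $t_0=0$ | $\alpha>0$, $t_0=0$, $T\to\infty$ | $\alpha=0$, $t_0=1$ |
|---|---|---|---|
| $q<1$ | $\sqrt{k/T}$ | same | same |
| $q=1$ | $\sqrt{k\log k/T}$ | same | same |
| $1<q<2$ | $\sqrt{k^q/T}$ | same | same |
| $q=2$ | $k/\sqrt T$ | $k\sqrt{\log(e/(k\alpha))/T}$ | $k\sqrt{\log T/T}$ |
| $q>2$ | $\sqrt{k^q/T}$ | $k\alpha^{1-q/2}/\sqrt T$ | $kM/T^{1/q}$ |

*Table 1: Minimax regret up to factors depending only on $q$.*

**3. When No Participant Is Harmed.**

**Theorem 1.4 (No-harm dichotomy).**

(a) Let $T\ge k$. On every instance in $\mathsf G$ or $\mathsf B$, ASK has $m_t\ge\bar\mu$ for all $t$, and $\sum_{t\le T}(\mu_\star-m_t)\le C\sqrt{kT}$.

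(b) Fix a round $t$. Suppose an algorithm has $m_t\ge0$ on every instance in $\mathsf{SG}$ with $\bar\mu=0$. Then $I_t$ is uniformly distributed on every instance.

**Comparison with Prior Work.** At $\alpha=1/k$ our hard instances have non-negative means. The first column therefore removes the logarithmic gap in [SDR26], for bounded means and under (1).

For smaller margins, UCB-HARE is polynomially suboptimal. Let $t_0=0$ and $T\alpha^q\ge1$, and take noiseless rewards with $\mu_\star=(T\alpha^q)^{-1/2}$ and $\bar\mu=\alpha\mu_\star$. Its confidence radius after $n$ samples exceeds $\sqrt{2/n}$, so it certifies no arm in the first $\lceil T\alpha^q\rceil$ rounds. These rounds have $m_t=\alpha\mu_\star$, and (2) below gives $R\ge c_q\alpha^{-q/2}/\sqrt T$. Similarly, its worst-case regret is $1$ when $\alpha=0$ and $t_0=1$.

### 1.3 Related Work: Learning Without Falling Below a Baseline

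Several works bound the *cumulative* loss against the average arm or another baseline [EKMW08, KP11, WSLS16, MSS+25]. Fiduciary bandits [BBLT20] protect each participant, but in expectation over a prior. Beating uniform play is called expediency in the theory of learning automata [NT89, BMS04]. Our pairwise updates are variants of the linear reward rules from that theory; see [DW20] for a regret analysis of a related rule.

Knockouts with growing sample sizes go back to [FRPU94], with bandit relatives in [EMM06, KKS13]. Searching random subsets of several sizes appears in [KJ20, ZSSJ23, SDR26]. We take the anchor and the randomly ordered two-round blocks from [SDR26]. The new requirement here is a gain of the optimal order in the earliest rounds, long before any comparison is statistically significant.

## 2 Technical Overview

### 2.1 Lower Bound

Suppose one arm exceeds the others by $\theta$, and let $u=\theta^2t$. The gain at round $t$ is then at most of order $\theta(\sqrt u+u)/k$. The rate is therefore governed by
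$$\int_0^k\Big(\alpha+\frac{\sqrt u+u}{k}\Big)^{-q}du .$$
The range $u>1$ produces the known transition at $q=1$. In the range $u<1$, a margin of $1/k$ hides the term $\sqrt u$. Without the margin, the integrand behaves like $k^qu^{-q/2}$, which is integrable exactly when $q<2$.

A sub-Gaussian arm can also hide its advantage in rare spikes of height about $\sqrt{\log T}$. This slows the first rounds further.

### 2.2 The Algorithm

Comparing sample means is unsafe, since a worse arm with a skewed distribution may usually look better. We instead compare two arms by updating a probability *linearly* in their rewards. The better arm then wins with probability at least $1/2$, however small the gap.

Each epoch draws random arms, screens them against the current anchor, and runs a knockout among the results. The champion becomes the next anchor.

### 2.3 Upper Bound

The final of the knockout supplies the term $\sqrt u/k$ in the gain. The earlier stages supply the term $u/k$. Screening keeps the cumulative regret near $\sqrt{kT}$, which controls all rounds once the gain is of order $\Delta$.

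### Paper Organization

Section 3 collects tools and analyzes the two comparisons. Section 4 proves Theorems 1.2 and 1.4(b). Section 5 states the algorithm and its per-round guarantee. Section 6 proves that guarantee and Theorem 1.3.

## 3 Preliminaries

The positive constants $c,C$ may change between occurrences. They depend only on $q$, and are universal in statements that do not involve $q$.

### 3.1 The $p$-Mean Regret

Suppose all counted $m_t$ are positive. As in [SDR26], define the inverse penalty $A:=\sum_{t>t_0}[(\mu_\star/m_t)^q-1]$. Then $R=\mu_\star[1-(1+A/(T-t_0))^{-1/q}]$. Since (1) gives $T-t_0\ge(1-2^{-q})T$,
$$c\,\mu_\star\min\{1,A/T\}\le R\le C\mu_\star A/T. \tag{2}$$

### 3.2 Useful Inequalities

The binary relative entropy is jointly convex and satisfies $\mathrm{kl}(p\|r)\ge(r-p)^2/(2r)$ for $r\ge p$.

The Kearns–Saul inequality [KS98, BK13] states that a Bernoulli$(p)$ variable is sub-Gaussian with variance proxy $\frac{1-2p}{2\log((1-p)/p)}$. For $p\le1/8$, this is at most $1/\log(1/p)$.

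### 3.3 Two Unbiased Comparisons

In this subsection $M\ge1$, and every reward satisfies
$$|X|\le M,\qquad \mathbb EX^2\le2. \tag{3}$$
Thus any two means differ by less than $3$. Define
$$s(n):=\frac n{\sqrt n+M},\qquad \omega:=\frac1{4(\sqrt n+M)}.$$
The function $s$ is increasing, and $s(\lambda n)\ge\min\{\lambda,\sqrt\lambda\}\,s(n)$ for $\lambda>0$.

Both procedures start from $p_0=1/2$ and take $n$ steps of two pulls each. We write $p_r$ for the value of $p$ after $r$ steps, and $Z$ for the first reward of a step minus the second. By (3), $\omega|Z|\le1/2$ and $\mathbb EZ^2\le8$.

**Duel$(i,j,n)$.** In each step, pull $i$ and then $j$, and set $p\leftarrow p+\omega p(1-p)Z$. At the end, return $i$ with probability $p_n$, and $j$ otherwise.

**Lemma 3.1 (Duel).** Let $\delta=|\mu_i-\mu_j|$.

(a) An arm whose mean is at least its opponent's wins with probability at least $\frac12+\frac1{32}\min\{1,\delta s(n)\}$.

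(b) The expected mean of the winner is at least $\max\{\mu_i,\mu_j\}-5/s(n)$.

*Proof.* The update keeps $p$ in $(0,1)$ and is symmetric in the two arms. Its drift is
$$\mathbb Ep_{r+1}-\mathbb Ep_r=\omega(\mu_i-\mu_j)\,\mathbb E[p_r(1-p_r)]. \tag{4}$$
This settles the case $\delta=0$.

(a) Let $\mu_i-\mu_j=\delta>0$. Then $p_r-\frac12$ is the sum of a drift of size at most $r\omega\delta/4$ and a martingale with second moment at most $n\omega^2/2\le1/32$. If $r\omega\delta\le1/2$, this gives $\mathbb E(p_r-\frac12)^2\le1/8$, and hence $\mathbb E[p_r(1-p_r)]\ge1/8$. At least $\min\{n,1/(2\omega\delta)\}$ indices $0\le r<n$ qualify. Summing (4) gives $\mathbb Ep_n-\frac12\ge\frac18\min\{\delta s(n)/4,\,1/2\}$.

(b) Let $\mu_i-\mu_j=-\delta$. A step multiplies $1-p$ by $1-\omega pZ$, and $-\log(1-y)\le y+y^2$ for $|y|\le1/2$. So the non-negative potential $-\log(1-p_r)$ has expected increment at most $-\omega\delta\,\mathbb Ep_r+8\omega^2$. Therefore
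$$\delta\sum_{r<n}\mathbb Ep_r\le\frac{\log2}\omega+8\omega n\le5(\sqrt n+M).$$
By (4), $\mathbb Ep_r$ is non-increasing, so $\delta\,\mathbb Ep_n\le5/s(n)$. ∎

The second procedure also limits how often a poor arm is pulled. Let $\gamma:=2\omega M<1/2$.

**Screen$(i,a,n)$.** Each step has two parts.

1. With probability $p$, pull $i$ and then $a$, and set $p\leftarrow p+\omega(1-p)Z$. Otherwise pull $a$ twice.
2. If now $p<\gamma$, replace $p$ by $\gamma$ with probability $p/\gamma$, and by $0$ otherwise.

At the end, return $i$ with probability $p_n$, and $a$ otherwise. Part 2 is the "Russian roulette" of Monte Carlo simulation.

**Lemma 3.2 (Screen).** For every $r$, we have $\mathbb Ep_r\ge1/2$ if $\mu_i\ge\mu_a$, and $\mathbb Ep_r\le1/2$ if $\mu_i\le\mu_a$. Moreover,
$$(\mu_a-\mu_i)\sum_{r<n}\mathbb Ep_r\le9(\sqrt n+M),\qquad(\mu_a-\mu_i)\,\mathbb Ep_n\le9/s(n).$$

*Proof.* Since $\omega|Z|\le\gamma$, part 1 keeps $p$ in $[0,1)$, and each step ends in $\{0\}\cup[\gamma,1)$. Part 2 preserves the mean, so (4) holds with $j=a$. This proves the first claim.

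For the second, assume $\delta:=\mu_a-\mu_i>0$, and let $V(p):=\mathbb 1\{p>0\}-\log(1-p)$. As in Lemma 3.1(b), part 1 increases $\mathbb EV$ by at most $-\omega\delta\,\mathbb Ep_r+8\omega^2$. Part 2 does not increase it, because $V(p)/p$ is decreasing on $(0,1/2]$. Hence
$$\delta\sum_{r<n}\mathbb Ep_r\le\frac{1+\log2}\omega+8\omega n\le9(\sqrt n+M).$$
Monotonicity of $\mathbb Ep_r$ gives the last bound. ∎

## 4 Our Lower Bound and Proof

Fix $\theta\in(0,1/2]$, and let $\mu:=\theta(1-1/k)/(1-\alpha)\in[\theta/2,\theta]$. In instance $j\in[k]$, arm $j$ has mean $\mu$ and every other arm has mean $\mu-\theta$. Then $\bar\mu=\alpha\mu$.

Write $\mathbb P_j$ for the law under instance $j$. Write $\mathbb P_0$ for the law when every arm has the distribution of the suboptimal arms. Let $z_t:=\frac1k\sum_j\mathbb P_j(I_t=j)$. The average $\bar m_t$ of $m_t$ over the $k$ instances is
$$\bar m_t=\alpha\mu+\theta(z_t-1/k). \tag{5}$$

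**Lemma 4.1 (Reduction).** If $\bar m_t\le\mu f(t)$ for all $t$, then some instance has
$$R\ge c\,\theta\min\Big\{1,\ \frac1T\sum_{t>t_0}\big(f(t)^{-q}-1\big)_+\Big\}.$$

*Proof.* If some instance has a counted $m_t\le0$, its regret is $\mu$. Otherwise we average as in [SDR26]. By Jensen's inequality, the average of $(\mu/m_t)^q$ over the instances is at least $(\mu/\bar m_t)^q\ge\max\{1,f(t)^{-q}\}$. So some instance has $A$ at least the displayed sum, and (2) applies. ∎

The next bound is a per-round form of an argument in [GMS19].

**Lemma 4.2 (Gain ceiling).** For Gaussian or $\{\pm1\}$-valued rewards, one may take $f(t)=\alpha+\frac8k(\theta\sqrt t+\theta^2t)$.

*Proof.* In both cases, the relative entropy from a suboptimal arm to the optimal arm is at most $2\theta^2$. Let $N_j$ count the pulls of arm $j$ before round $t$. The chain rule, data processing and convexity give
$$\mathrm{kl}(1/k\,\|\,z_t)\le\frac1k\sum_j2\theta^2\,\mathbb E_0N_j\le\frac{2\theta^2t}k.$$
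If $y:=kz_t-1$ is positive, then $y^2\le4\theta^2t(1+y)$. Hence $y\le2\theta\sqrt t+4\theta^2t$. Now use (5) and $\theta\le2\mu$. ∎

**Lemma 4.3 (Rare spikes).** Let $p\le1/8$ and $\theta=p\sqrt{\log(1/p)}$. In $\mathsf{SG}$, one may take $f(t)=\alpha+2pt/k$.

*Proof.* Note that $\theta\le\sqrt p\le1/2$. Let the suboptimal arms pay the constant $\mu-\theta$. Let the optimal arm pay an extra $\sqrt{\log(1/p)}$ with probability $p$. It is $1$-sub-Gaussian by Section 3.2.

The runs under $\mathbb P_j$ and $\mathbb P_0$ can be coupled to agree until the first spike. Therefore $\mathbb P_j(I_t=j)\le\mathbb P_0(I_t=j)+p\,\mathbb E_0N_j$. Averaging gives $z_t\le(1+pt)/k$, and (5) applies. ∎

**Proof of Theorem 1.2.** In Cases 1–5 we choose $\theta$ so that the sum in Lemma 4.1 is at least $cT$. This gives $\mathfrak R\ge c\theta$. We use Lemma 4.2 except in Case 3.

*Case 1 (every $q$).* Take $\theta=\sqrt{k/T}/64$. Then $f(t)\le3/4$ in all rounds.

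*Case 2 ($q>1$).* Let $u\in[\tau,T/k^q]$ and $\zeta:=(u/T)^{1/q}\in[\alpha,1/k]$. There are at least $u/2$ counted rounds $t\le2u$. If $f(t)\le3\zeta/2\le3/4$ in these rounds, they contribute at least $cu\zeta^{-q}=cT$. This condition holds for $\theta=k\zeta/(64\sqrt u)$. The choices $u=T/k^q$ and $u=\tau$ give
$$\mathfrak R\ge c\sqrt{k^q/T}\qquad\text{and}\qquad\mathfrak R\ge ck(\tau/T)^{1/q}\tau^{-1/2}.$$

*Case 3 ($q>2$, class $\mathsf{SG}$).* Take $u=\tau$ in Case 2, and use Lemma 4.3 with $p=k\zeta/(8\tau)$. Again $f(t)\le3\zeta/2$ for $t\le2\tau$. By (1), $p\le kT^{-1/q}\le T^{-1/(q(q+1))}$. Hence $\theta\ge ck(\tau/T)^{1/q}M/\tau$. In the other two classes $M/\tau\le\tau^{-1/2}$, so Case 2 suffices.

*Case 4 ($q=1$).* By Case 1, we may assume that $k$ exceeds a large constant. Take $\theta^2=k\log k/T\le1/4$. Rounds $T/k<t\le T/\sqrt k$ are counted and have $\theta^2t\ge1$. In these rounds, $f(t)\le17t\log k/T\le1/2$. They contribute at least $\frac{cT}{\log k}\sum 1/t\ge cT$.

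*Case 5 ($q=2$).* By Case 2, we may assume that $Q:=T/(k^2\tau)=e^{\Lambda-1}$ exceeds a large constant. Take $\theta^2=k^2\Lambda/T=\Lambda/(Q\tau)\le1/4$. Rounds $\tau<t\le\tau\sqrt Q$ are counted, and have $\theta^2t\le\Lambda/\sqrt Q$ and $\alpha\le\sqrt{t/T}$. In these rounds, $f(t)\le17\sqrt{\Lambda t/T}\le1/2$. They contribute at least $\frac{cT}\Lambda\sum1/t\ge cT$.

*The first round.* If $t_0=0$, take $\theta=1/2$. Since $z_1=1/k$, we may use $f(1)=\alpha$ and $f(t)=1$ for $t>1$. Lemma 4.1 gives $\mathfrak R\ge c\varepsilon_1$. ∎

### 4.1 An Impossibility Principle

Bahadur and Savage [BS56] observed that mean-zero laws are dense in total variation; see also [Hoe77]. Their approximating laws are not uniformly sub-Gaussian. We reach them through a polynomial identity.

**Proof of Theorem 1.4(b).** Draw $t$ rewards from each arm in advance. Then $\pi_i(\nu):=\mathbb P_\nu(I_t=i)$ is the integral of a fixed $[0,1]$-valued function against $\nu_1^{\otimes t}\otimes\dots\otimes\nu_k^{\otimes t}$. So $\pi_i$ is continuous in total variation, and it is a polynomial along every line segment of instances.

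For each $B\ge1$ there is $\lambda_B>0$ such that every law on $[-B,B]$ with mass at least $1-\lambda_B$ at zero is $1$-sub-Gaussian. Indeed, its centered moment generating function at $y$ is at most $1+\frac12\lambda_BB^2y^2e^{2B|y|}$, and $y^2e^{2B|y|}/(e^{y^2/2}-1)$ is bounded.

Let $\nu$ consist of mean-zero laws on $[-B,B]$. Put $\nu^\lambda_i:=(1-\lambda)\delta_0+\lambda\nu_i$, with $\lambda<\lambda_B/2$. Fix $i\ne j$ and $0<\eta<\lambda_B/2$. Mix an atom at $1$ into $\nu_i^\lambda$ and an atom at $-1$ into $\nu_j^\lambda$, each with weight $\eta$.

The resulting instance lies in $\mathsf{SG}$ and has $\bar\mu=0$. On it, $m_t=\eta(\pi_i-\pi_j)\ge0$. Letting $\eta\to0$ and exchanging $i$ and $j$ shows that $\pi_i(\nu^\lambda)=1/k$ for every $i$. This polynomial identity holds on an interval of $\lambda$, so it holds at $\lambda=1$.

Thus $\pi$ is uniform whenever all arms have compact support and mean zero. Such laws are dense in total variation: condition any law on a large interval, then mix in a distant atom of small weight to cancel its mean. Continuity completes the proof. ∎

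## 5 Algorithm and Upper Bound

Let $K:=\lceil\log_2k\rceil+3$, so that $8k\le2^K<16k$. Let $\ell_0:=\lceil\log_2(T/(k\log k))\rceil$. For $h\in[K]$, define
$$w_{\ell,h}:=\frac1{h^2}+\frac1{(K+1-h)^2}+\frac1{(1+|\ell-h-\ell_0|)^2}.$$
The three terms serve $q>1$, $q<1$ and $q=1$ respectively. Note that $\sum_hw_{\ell,h}\le6$.

> **Algorithm 1: ASK.** Every observed reward is first clipped to $[-M,M]$.
>
> *Round 1.* Pull a uniform arm and observe $X$. With probability $\frac12+\frac X{2M}$, this arm is the first anchor $a_0$. Otherwise $a_0$ is a fresh uniform arm.
>
> *Epoch $\ell=1,2,\dots$* Let $H:=\min\{\ell,K\}$.
> 1. Draw $2^H$ independent uniform arms. Replace each arm $i$ by the output of Screen$(i,a_{\ell-1},2^{\ell-H})$.
> 2. For stages $h=H,\dots,1$, pair the $2^h$ remaining players in a fixed order. Keep the winner of a Duel of length $n_h:=\lceil2^{\ell-h}w_{\ell,h}\rceil$ from each pair.
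> 3. The champion is $a_\ell$.
>
> Each pull requested in epoch $\ell$ occupies a block of two rounds. A fair coin decides which of the two rounds makes the pull. The other round pulls $a_{\ell-1}$ and discards the reward.

Call a random arm $J$ *safe* if $\mathbb E\phi(\mu_J)\ge\frac1k\sum_i\phi(\mu_i)$ for every non-decreasing $\phi$. For $\Delta>0$, put
$$N:=\Delta^{-2}+M/\Delta,\qquad x:=1+|\log_2N-\ell_0|.$$
Since $1/s(N)=N^{-1/2}+M/N$, we have $1/2\le\Delta s(N)\le2$.

**Theorem 5.1 (Gain curve).** Assume (3) and $T\ge k$. Then ASK satisfies the following.

(i) Every $I_t$ is safe.

(ii) $g_t\ge c\,\frac\Delta k\min\{1,\Delta s(t)\}$ for all $t\ge2$.

(iii) For $h\in[K]$, we have $g_t\ge c\,\Delta2^h/k$ whenever $t\ge T_h:=CN2^h\min\{h,\,K+1-h,\,x\}^2$.

(iv) $\sum_{t\le T}(\mu_\star-m_t)\le C\big(\sqrt{kT}+kM\log(eT/k)\big)$.

**Corollary 5.2 (The three classes).** Let $M$ be as in Section 1.2. In $\mathsf G$ and $\mathsf B$, statements (i)–(iv) hold. In $\mathsf{SG}$, statement (iv) holds and $g_t\ge-2T^{-3}$ for all $t$. Statements (ii) and (iii) also hold in $\mathsf{SG}$ if $\Delta\ge T^{-1/2}$ and $T$ exceeds a universal constant.

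Theorem 1.4(a) follows from (i) and (iv) with $M=1$.

## 6 Proof of Upper Bound

The timing of the algorithm is deterministic, apart from the order within blocks. Epoch $\ell$ requests $2^{\ell+1}$ screening pulls and at most $8\cdot2^\ell$ duel pulls. So a round $t$ in epoch $\ell$ satisfies
$$2^\ell\le t\le40\cdot2^\ell. \tag{6}$$
We assume (3) until the proof of Corollary 5.2. Write $G_\ell:=\mathbb E\mu_{a_\ell}-\bar\mu$.

**Lemma 6.1 (Safety).** Every anchor, every player and every pulled arm is safe. A round $t$ in epoch $\ell$ has $g_t\ge G_{\ell-1}/2$.

*Proof.* Let $U$ be a uniform arm and let $\phi$ be non-decreasing. The rule for $a_0$ gives
$$\mathbb E\phi(\mu_{a_0})-\mathbb E\phi(\mu_U)=\frac{\operatorname{Cov}(\mu_U,\phi(\mu_U))}{2M}\ge0. \tag{7}$$

Suppose $J$ is chosen from two safe arms and, given these arms, one of larger mean is chosen with probability at least $1/2$. The conditional expectation of $\phi(\mu_J)$ is then at least the average of the two values. So $J$ is safe.

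By Lemmas 3.1 and 3.2, this applies to the output of a duel, the output of a screen, and the first pull of each screening step. Every other pull after round 1 is of a player or an anchor. Induction proves the first claim.

Finally, a round in epoch $\ell$ pulls $a_{\ell-1}$ or another safe arm, according to an independent fair coin. ∎

**Lemma 6.2 (Gain of the anchor).** There is a universal $C_0$ such that, for all $\ell\ge0$:

(a) $G_\ell\ge c\,\frac\Delta k\min\{1,\Delta s(2^\ell)\}$.

(b) If $h\in[K]$ and $2^{\ell-h}w_{\ell,h}\ge C_0N$, then $G_\ell\ge c\,\Delta2^h/k$.

(c) $\mu_\star-\mathbb E\mu_{a_\ell}\le C\,2^{-\ell}B_\ell$, where $B_\ell:=\sqrt{k2^\ell}+kM$.

*Proof.* Fix an optimal arm $i_\star$. For $\ell\ge1$, condition on $a_{\ell-1}$. The players at each stage are then independent and identically distributed. Let $D_h$ be $\mu_\star$ minus the conditional expected mean of a player at stage $h$, with $h=0$ denoting the champion. We use three facts.

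- $D_{h-1}\le D_h$, by Lemma 3.1(a).
- $\mathbb ED_h\le\Delta$, by Lemma 6.1.
- Each player equals $i_\star$ with conditional probability at least $1/(2k)$. This holds after screening by Lemma 3.2, and duels preserve it.

(a) For $\ell=0$, equation (7) gives $G_0\ge\Delta^2/(2kM)\ge\Delta^2s(1)/(2k)$.

For $\ell\ge1$, let $\psi(y):=y\min\{1,y\,s(n_1)\}$ and $\lambda:=\min\{1,\Delta s(n_1)\}$. For all $y\ge0$,
$$\psi(y)\ge\lambda y-\frac{\lambda^2}{4s(n_1)}\ge\lambda(y-\Delta/4).$$
By Lemma 3.1(a), a final between arms with gap $\delta$ improves on their average by at least $\psi(\delta)/32$. Count this improvement only when the first finalist is $i_\star$. This gives
$$D_0\le D_1-\frac\lambda{64k}(D_1-\Delta/4).$$
The right side is affine and increasing in $D_1$. Taking expectations gives $G_\ell\ge3\lambda\Delta/(256k)$. Since $n_1\ge2^{\ell-1}$, the claim follows.

(b) Since $N\ge1/9$ and $w_{\ell,h}\le3$, the hypothesis forces $h\le\ell$ once $C_0\ge27$. So stage $h$ takes place.

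Each term of the weight satisfies the inequality $w_{\ell,h-j}\ge w_{\ell,h}/(1+j)^2$. Hence $n_{h-j}\ge2^j(1+j)^{-2}\,2^{\ell-h}w_{\ell,h}$, and
$$\eta_h:=\sum_{h'=1}^h\frac5{s(n_{h'})}\le\frac C{s(2^{\ell-h}w_{\ell,h})}. \tag{8}$$

Given the players at stage $h$, the champion's expected mean is at least their average. It is also at least their maximum minus $\eta_h$. To see this, apply Lemma 3.1(b) along the path from the best player's position to the final.

The first half of these players contains $i_\star$ with probability at least $1-e^{-2^h/(4k)}\ge\rho:=2^h/(20k)$. On this event, the maximum exceeds the average by at least half the difference between $\mu_\star$ and the average of the second half. The two halves are independent. Together with $D_0\le D_h$, this gives
$$D_0\le D_h-\rho\,(D_h/2-\eta_h).$$
Taking expectations gives $G_\ell\ge\rho(\Delta/2-\eta_h)$. For large $C_0$, (8) gives $\eta_h\le C/s(C_0N)\le\Delta/4$.

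(c) Let $d_\ell:=\mu_\star-\mathbb E\mu_{a_\ell}$. For $\ell<K$, the claim follows from $d_\ell\le3$.

Let $\ell\ge K$ and $n:=2^{\ell-K}$, so that $2^\ell/s(n)\le CB_\ell$. Lemma 3.2 gives
$$\mathbb ED_K\le d_{\ell-1}+9/s(n). \tag{9}$$
The first half of the players at stage $K$ misses $i_\star$ with probability at most $e^{-2}\le1/4$. In that case the maximum is still at least the mean of the last player, who is independent of the first half. Thus $D_0\le D_K/4+\eta_K$.

Since $w_{\ell,K}\ge1$, (8) and (9) give
$$2^\ell d_\ell\le\tfrac12\,2^{\ell-1}d_{\ell-1}+CB_\ell.$$
The claim follows by induction, because $B_\ell$ is increasing. ∎

**Proof of Theorem 5.1.** Part (i) is Lemma 6.1. By that lemma and (6), every $t\ge2$ has $g_t\ge G_\ell/2$ for some $\ell$ with $2^\ell\ge t/80$. So (ii) follows from Lemma 6.2(a).

For (iii), suppose first that the minimum defining $T_h$ is $h$ or $K+1-h$. Then the corresponding term of $w_{\ell,h}$ verifies the hypothesis of Lemma 6.2(b).

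Otherwise let $j:=\lceil\log_2(C_1Nx^2)\rceil$. Then $1+|j-\ell_0|\le(4+\log_2C_1)x$. For large $C_1$, this gives $2^j(1+|j-\ell_0|)^{-2}\ge C_0N$. If the constant in $T_h$ is large enough, then $t\ge T_h$ implies $\ell\ge j+h$. Apply Lemma 6.2(b) at stage $\min\{\ell-j,K\}\ge h$. Its hypothesis follows from the third term of the weight if $\ell-j\le K$, and from the second term otherwise.

For (iv), there are $O(k)$ rounds before epoch $K$. Consider an epoch $\ell\ge K$, and let $n=2^{\ell-K}$. By Lemma 3.2, the screening and anchor pulls have total expected regret at most $C2^\ell d_{\ell-1}+9\cdot2^K(\sqrt n+M)$. Each duel pull has expected regret at most $\mathbb ED_K$. By (9) and Lemma 6.2(c), the epoch costs at most $CB_\ell$. Summing over $K\le\ell\le\log_2T$ proves (iv). ∎

**Proof of Corollary 5.2.** In each class the clipped rewards satisfy (3), so Theorem 5.1 applies to the clipped instance. We mark its quantities with tildes. Changing $\Delta$ by a constant factor changes $N$, $x$ and $T_h$ only by constant factors.

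In $\mathsf B$, clipping has no effect.

In $\mathsf G$, we have $\tilde\mu_i=F(\mu_i)$, where $F'(y)=\mathbb P(|y+\mathcal N(0,1)|<1)\in[1/3,1]$ on $[-1,1]$. Both $F^{-1}$ and $y\mapsto F^{-1}(y)-y$ are non-decreasing. So safety carries over, and it implies $g_t\ge\tilde g_t$. Also $\Delta/3\le\tilde\Delta\le\Delta$ and $\mu_\star-m_t\le3(\tilde\mu_\star-\tilde m_t)$.

In $\mathsf{SG}$, we have
$$|\tilde\mu_i-\mu_i|\le2\int_{M-1}^\infty e^{-y^2/2}\,dy\le T^{-3}.$$
So clipping changes $g_t$, $\Delta$ and $\mu_\star-m_t$ by at most $2T^{-3}$ each. If $\Delta\ge T^{-1/2}$, the right sides of (ii) and (iii) are at least $c/(T^2M)$. For large $T$, this absorbs the error. ∎

**Proof of Theorem 1.3.** By (1) and $1\le\tau\le T/k^q$,
$$\varepsilon^2T\ge ck^{\max(1,q)},\qquad T^{-1/2}\le\varepsilon\le CT^{-c}. \tag{10}$$
In particular, any fixed power of $\log T$ is at most $C/\varepsilon$.

Since $R\le1$, we may assume that $T$ is large and $\varepsilon_1<1$. Corollary 5.2 gives $R\le\Delta+2T^{-3}$, so we may also assume $\Delta\ge\varepsilon$. Then (ii)–(iv) hold, and every counted $m_t$ is positive. Moreover, $\Delta\le\mu_\star\le1$, and
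$$\Delta N=1/\Delta+M\le C/\varepsilon,\qquad N\le C/\varepsilon^2. \tag{11}$$

A round with $m_t\ge c\mu_\star$ adds at most $C(\mu_\star-m_t)/\mu_\star$ to $A$. By (2) and (iv), all such rounds together contribute at most $C\sqrt{k/T}$ to the bound on $R$. These include every $t\ge T_K$. They include all rounds if $\Delta\le\mu_\star/2$, so assume $\mu_\star<2\Delta$.

Round 1, if counted, contributes at most $C\varepsilon_1$. Let $P_{\rm early}$ be the sum of $(\mu_\star/m_t)^q$ over counted rounds $2\le t\le N$. Let $P_{\rm search}$ be the same sum over counted rounds $N<t<T_K$. It remains to bound $\Delta P_{\rm early}$ and $\Delta P_{\rm search}$ by $C\varepsilon T$.

*Search rounds.* Put $T_0:=N$. By (ii), statement (iii) also holds for $h=0$. Assign each round $t$ to the largest $h<K$ with $T_h\le t$. Then $t<T_{h+1}$, so
$$P_{\rm search}\le C\sum_{h=1}^KT_h\Big(\frac k{2^h}\Big)^q\le\begin{cases}CNk^{\max(1,q)},&q\ne1,\\ CNx^2\,k\log k,&q=1.\end{cases}$$
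For $q\neq1$, (10) and (11) give the required bound.

For $q=1$, the quantity $2^{\ell_0}$ is within a factor $2$ of $\varepsilon^{-2}$. So (11) gives both $x^2\le C/(\varepsilon\sqrt N)$ and $x\le C\log T$. Since $\Delta N\le\sqrt N+M$, we get $\Delta Nx^2\le C/\varepsilon$. Therefore $\Delta P_{\rm search}\le Ck\log k/\varepsilon=C\varepsilon T$.

*Early rounds.* Here $\Delta s(t)\le2$. So (ii) and Assumption 1.1 give
$$(\mu_\star/m_t)^q\le C\big(\alpha+\Delta s(t)/k\big)^{-q}. \tag{12}$$

Suppose $q<2$. Dropping $\alpha$ gives
$$\Delta P_{\rm early}\le Ck^q\Delta^{1-q}\sum_{t\le\min\{N,T\}}\big(t^{-q/2}+M^qt^{-q}\big).$$
The first part is at most $Ck^q\Delta N$, because $\Delta^2N\ge1$. If $q<1$, so is the second part, because $\Delta N\ge M$. If $1\le q<2$, the second part is at most $Ck^q\varepsilon^{1-q}M^q\log T$. By (10) and (11), each of these is at most $Ck^q/\varepsilon\le C\varepsilon T$.

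Now suppose $q\ge2$. We first note that
$$k(\tau/T)^{1/q}/s(\tau)\le C\varepsilon. \tag{13}$$
For $q>2$, the left side equals $\varepsilon$. For $q=2$, it equals $kT^{-1/2}(1+M/\sqrt\tau)$. In that case $M^2/\tau\le C\Lambda$, because $\tau\Lambda\ge\log(eT/k^2)\ge\frac13\log T$.

Counted rounds with $2\le t\le\tau$ exist only if $\tau=T\alpha^q$. Since $s(t)\ge\frac12\min\{\sqrt t,t/M\}$, their contribution to $\Delta P_{\rm early}$ is at most
$$C\Delta\sum_{t\le\tau}\Big[\frac{k\alpha^{1-q}}{\Delta\sqrt t}+\Big(\alpha+\frac{\Delta t}{kM}\Big)^{-q}\Big]\le Ck\alpha^{1-q}(\sqrt\tau+M)=CT\,\frac{k\alpha}{s(\tau)}.$$
By (13), this is at most $C\varepsilon T$.

For rounds $t>\tau$, drop $\alpha$ from (12). If $q>2$, use $s(t)\ge s(\tau)\sqrt{t/\tau}$. The contribution is then at most
$$Ck^q\Delta^{1-q}\,\tau\,s(\tau)^{-q}=C\Delta^{1-q}\varepsilon^qT\le C\varepsilon T.$$
If $q=2$, then $N\le CT/k^2$ by (11), and the contribution is at most
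$$\frac{Ck^2}\Delta\sum_{\tau<t\le N}\Big(\frac1t+\frac{M^2}{t^2}\Big)\le\frac{Ck^2}\varepsilon\Big(\Lambda+\frac{M^2}\tau\Big)\le C\varepsilon T.$$
This covers all counted rounds, and (2) gives $R\le C(\varepsilon+\varepsilon_1)$. ∎

## References

- [BBLT20] G. Bahar, O. Ben-Porat, K. Leyton-Brown, M. Tennenholtz. Fiduciary bandits. ICML, 2020.
- [BK13] D. Berend, A. Kontorovich. On the concentration of the missing mass. *Electron. Commun. Probab.*, 2013.
- [BKMS23] S. Barman, A. Khan, A. Maiti, A. Sawarni. Fairness and welfare quantification for regret in multi-armed bandits. AAAI, 2023.
- [BMS04] T. Börgers, A. Morales, R. Sarin. Expedient and monotone learning rules. *Econometrica*, 2004.
- [BS56] R. Bahadur, L. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, 1956.
- [DW20] D. Denisov, N. Walton. Regret analysis of a Markov policy gradient algorithm for multi-arm bandits. arXiv:2007.10229.
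- [EKMW08] E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.
- [EMM06] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- [FRPU94] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.
- [GMS19] A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Math. Oper. Res.*, 2019.
- [Hoe77] W. Hoeffding. Some incomplete and boundedly complete families of distributions. *Ann. Statist.*, 1977.
- [KJ20] J. Katz-Samuels, K. Jamieson. The true sample complexity of identifying good arms. AISTATS, 2020.
- [KJBT25] A. Krishna, P. G. John, A. Barik, V. Tan. $p$-mean regret for stochastic bandits. AAAI, 2025.
- [KKS13] Z. Karnin, T. Koren, O. Somekh. Almost optimal exploration in multi-armed bandits. ICML, 2013.
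- [KP11] M. Kapralov, R. Panigrahy. Prediction strategies without loss. NIPS, 2011.
- [KS98] M. Kearns, L. Saul. Large deviation methods for approximate probabilistic inference. UAI, 1998.
- [MSS+25] A. Müller, J. Schneider, S. Skoulakis, L. Viano, V. Cevher. Best of both worlds: regret minimization versus minimax play. arXiv:2502.11673.
- [NT89] K. Narendra, M. Thathachar. *Learning Automata: An Introduction*. Prentice Hall, 1989.
- [SDR26] D. Sarkar, S. Dutta, S. Ray Chowdhury. Price of fairness in bandits: a tight minimax characterization. arXiv:2607.13402.
- [SPR25] D. Sarkar, N. Pandey, S. Ray Chowdhury. Revisiting social welfare in bandits: UCB is (nearly) all you need. arXiv:2510.21312.
- [WSLS16] Y. Wu, R. Shariff, T. Lattimore, C. Szepesvári. Conservative bandits. ICML, 2016.
- [ZSSJ23] Y. Zhao, C. Stephens, C. Szepesvári, K.-S. Jun. Revisiting simple regret: fast rates for returning a good arm. ICML, 2023.
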